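# Partial set multi-cover with arbitrary covering requirements: the exponents 1/4 and 5/18

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum partial set multi-cover problem (MinPSMC) asks for a cheapest sub-collection of $m$ given sets that meets the covering requirements of at least $k$ out of $n$ elements. It models the choice of seeds that influence $k$ members of a social network in one step, where the requirements are not bounded by any constant. The best published ratio for unbounded requirements is $O(\sqrt n\log n)$. For every fixed $\varepsilon>0$, we give two deterministic polynomial-time algorithms that allow arbitrary requirements. The first handles arbitrary weights and has ratio $O(L^{1/4+\varepsilon})$, where $L$ is the total size of the sets. Under the Hypergraph Dense versus Random conjecture, the exponent $1/4$ is optimal, even for majority thresholds in networks of average degree below four. The second handles unit weights and has ratio $O(N^{5/18+\varepsilon})$, where $N=\max\{n,m\}$. We match this exponent with an unconditional integrality gap of $N^{5/18-\varepsilon}$ for every constant level of the Sherali–Adams hierarchy.

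**Keywords** Partial set multi-cover · Positive influence dominating set · Minimum $k$-union · Primal-dual · Sherali–Adams hierarchy · Approximation algorithm

## 1 Introduction

The subject of this paper is the following problem.

**Definition 1.1** (*Minimum Partial Set Multi-Cover (MinPSMC)*) An instance consists of a set $E$ of $n$ elements, an indexed collection $\mathcal S$ of $m$ subsets of $E$, weights $w_S\ge0$, positive integer requirements $r_e$, and a target $k\le n$. A sub-collection *fully covers* $e$ if at least $r_e$ of its sets contain $e$. The task is to fully cover at least $k$ elements with minimum total weight.

We measure an instance by
$$N=\max\{n,m\}\qquad\text{and}\qquad L=\sum_{S\in\mathcal S}|S|.$$

The main application is the *partial seeding problem*. Each node $v$ of a network has a threshold $r_v$, and $v$ is influenced when at least $r_v$ of its neighbors are seeds. The goal is to influence $k$ nodes with the fewest seeds. This is MinPSMC with the neighborhoods as sets, so $N$ is the number of nodes and $L$ is twice the number of edges. With majority thresholds $r_v=\lceil d(v)/2\rceil$, where $d(v)$ is the degree of $v$, it is the *minimum partial positive influence dominating set problem* (MinPPIDS).

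Ran et al. (2020) gave a primal-dual algorithm for MinPSMC with constant requirements. They pointed out that thresholds in real networks can be polynomially large, and asked for an algorithm that works in this case. Ran et al. (2021) supplied one with ratio $O(\sqrt n\log n)$. We ask how far the exponent $1/2$ can be lowered, as a function of the number of edges and of the number of nodes.

### 1.1 Related works

Multi-round seeding with fixed thresholds is very hard to approximate (Chen 2009). One-step seeding of an entire network is a case of set multi-cover, and so has a logarithmic ratio (Rajagopalan and Vazirani 1998; Dinh et al. 2014).

For MinPSMC, Ran et al. (2017) obtained a ratio equal to the largest set size. The ratio of Ran et al. (2020) is $B+\sqrt{nB}$, where $B$ is the largest number of ways to choose $r_e$ sets containing an element $e$. Shi et al. (2019) gave a bicriteria algorithm for $k=\Omega(n)$ that falls slightly short of the target. To our knowledge, the ratio of Ran et al. (2021) is the best published one for arbitrary requirements, including for partial seeding.

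When each element requires all the sets containing it, unweighted MinPSMC is the minimum $k$-union problem (M$k$U). Chlamtáč et al. (2016) approximated M$k$U within $O(\sqrt n)$. Chlamtáč et al. (2017) improved this to $O(n^{1/4+\varepsilon})$ by the caterpillar method of Bhaskara et al. (2010), and showed that this is optimal under the Hypergraph Dense versus Random conjecture. In M$k$U, choosing the elements determines the sets. Under a general threshold, an element may lie in many sets of which only a few belong to the solution.

### 1.2 Our contribution

Fix $\varepsilon>0$. We prove the following results, with no bound on the requirements in (i) and (ii).

(i) MinPSMC with arbitrary weights has a deterministic polynomial-time $O(L^{1/4+\varepsilon})$-approximation (Theorem 4.7). On networks of bounded average degree, this is $O(N^{1/4+\varepsilon})$. Under the Hypergraph Dense versus Random conjecture, the exponent is optimal even for MinPPIDS on such networks (Theorem 3.1).

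(ii) MinPSMC with unit weights has a deterministic polynomial-time $O(N^{5/18+\varepsilon})$-approximation (Theorem 5.5). For partial seeding on arbitrary networks, this lowers the exponent from $1/2$ to $5/18+\varepsilon$.

(iii) Every constant level of the Sherali–Adams hierarchy over the natural linear program has integrality gap at least $N^{5/18-\varepsilon}$, already for unit weights (Theorem 3.2). This matches (ii) and exceeds the exponent $1/4$ of M$k$U.

When there are far more sets than elements, the ratio of Ran et al. (2021) can still be smaller than ours.

Both algorithms run a primal-dual test on many small groups of elements. A test either covers much of its group cheaply or returns a dual solution. We use these dual solutions in place of the incidence graph to build the next groups. If no test succeeded, the groups would concentrate on an optimal solution to an impossible degree.

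The alternation of growing and shrinking steps comes from Bhaskara et al. (2010) and Chlamtáč et al. (2017). Two further devices handle thresholds. A fractional solution, paid for in advance, limits how widely a dual solution can spread. A filtering step shrinks a list of candidate sets without passing to all the other sets that contain their elements. The second device produces the exponent $5/18$.

Section 2 collects notation and tools. Section 3 proves the lower bounds. Sections 4 and 5 present the algorithms of (i) and (ii), and Section 6 lists open questions.

## 2 Preliminaries

For $\mathcal T\subseteq\mathcal S$, let $\deg_{\mathcal T}(e)$ be the number of sets of $\mathcal T$ containing $e$. We assume that no input set is empty and that $r_e\le\deg_{\mathcal S}(e)$, so $N\le L$. For a function $u$ and a subset $Y$ of its domain, $u(Y)$ is the sum of $u$ over $Y$.

The numbers $N$ and $L$ always refer to the original input. We assume that $N$ exceeds a constant depending on $\varepsilon$, since smaller instances can be solved by enumeration. Put
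$$\ell=\lceil\log_2N\rceil+1,\qquad \Lambda=\ell^2 .$$
The $N$th harmonic number is at most $\ell$. The symbols $\lesssim$ and $\gtrsim$ hide factors $\ell^{O(1)}$.

**Theorem 2.1** (Rajagopalan and Vazirani 1998; see Vazirani 2001, Ch. 13) *Let $X\subseteq E$, and let $x\in[0,1]^{\mathcal S}$ satisfy $\sum_{S\ni e}x_S\ge r_e$ for all $e\in X$. The greedy algorithm fully covers $X$, using each set at most once, with weight at most $\ell\sum_Sw_Sx_S$.*

**Definition 2.2** (*Minimum $k$-Union (M$k$U)*) Given a hypergraph and an integer $k$, choose $k$ hyperedges whose union is smallest.

**Conjecture 2.3** (*Hypergraph Dense versus Random*; Chlamtáč et al. 2017) Fix $r$ and $0<\beta<\alpha<r-1$, and let $s^{1+\beta}\le v^{(1+\alpha)/2}$. No polynomial-time algorithm distinguishes the following two $r$-uniform hypergraphs on $v$ vertices with high probability: a random one with edge probability $v^{\alpha-r+1}$, and an adversarial one whose densest $s$-vertex subhypergraph has average degree $s^\beta$.

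**Theorem 2.4** (Chlamtáč et al. 2017) *Under Conjecture 2.3, for every $\varepsilon>0$ there is a constant $r$ such that M$k$U on $r$-uniform hypergraphs with $n$ hyperedges has no polynomial-time $O(n^{1/4-\varepsilon})$-approximation.*

**Definition 2.5** (*Sherali–Adams relaxation*; Sherali and Adams 1990) For unit weights and a budget $s$, the natural linear program has a variable $x_v\in[0,1]$ for each $v\in E\cup\mathcal S$, and constraints
$$\sum_Sx_S\le s,\qquad \sum_ex_e\ge k,\qquad \sum_{S\ni e}x_S\ge r_ex_e .$$
A *level-$t$ solution* assigns numbers $z_I$ to the subsets $I\subseteq E\cup\mathcal S$ with $|I|\le t+1$, where $z_\emptyset=1$. Write $z_{I,J}=\sum_{J'\subseteq J}(-1)^{|J'|}z_{I\cup J'}$ and $I+v=I\cup\{v\}$. For all disjoint $I,J$ with $|I|+|J|\le t$, and all $e$ and $v$, it must satisfy $0\le z_{I+v,J}\le z_{I,J}$ and
$$\sum_Sz_{I+S,J}\le s\,z_{I,J},\qquad \sum_ez_{I+e,J}\ge k\,z_{I,J},\qquad \sum_{S\ni e}z_{I+S,J}\ge r_e\,z_{I+e,J}. \tag{1}$$

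The next lemma is used only in the analysis. It plays the role of the pruning argument in Claim 3.2 of Chlamtáč et al. (2017).

**Lemma 2.6** *Let $\sigma,c>0$, let $K\subseteq E$, and let $\mathcal O\subseteq\mathcal S$ have weight at most $\sigma$. There are $\mathcal O^*\subseteq\mathcal O$ and $K^*\subseteq K$ such that $|K^*|\ge|K|/2$, every $e\in K^*$ has $\deg_{\mathcal O\setminus\mathcal O^*}(e)<c$, and every $f:\mathcal S\to[0,1]$ satisfies*
$$\sum_{e\in K^*}\min\Big\{1,\ \frac1c\sum_{S\in\mathcal O^*,\,S\ni e}f(S)\Big\}\ \ge\ \frac{|K|}{2\sigma}\sum_{S\in\mathcal O^*}w_Sf(S). \tag{2}$$

*Proof* Let $F(\mathcal B)=\sum_{e\in K}\min\{1,\deg_{\mathcal B}(e)/c\}$. Choose $\mathcal B\subseteq\mathcal O$ to maximize $\frac{|K|}{2\sigma}w(\mathcal B)-F(\mathcal B)$. Put $\mathcal O^*=\mathcal O\setminus\mathcal B$ and $K^*=\{e\in K:\deg_{\mathcal B}(e)<c\}$. The maximum is nonnegative, so $|K\setminus K^*|\le F(\mathcal B)\le|K|/2$.

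For $\mathcal T\subseteq\mathcal O^*$, maximality gives
$$\frac{|K|}{2\sigma}w(\mathcal T)\le F(\mathcal B\cup\mathcal T)-F(\mathcal B)\le\sum_{e\in K^*}\min\{1,\deg_{\mathcal T}(e)/c\}.$$
Apply this to $\mathcal T=\{S\in\mathcal O^*:f(S)\ge\theta\}$ and average over $\theta\in[0,1]$. Concavity of $\min\{1,\cdot\}$ yields (2). □

A *level set* of $f:\mathcal S\to[0,1]$ is a collection $\{S:f(S)\ge\theta\}$, where $\theta$ is a positive value of $f$.

**Lemma 2.7** *If $f(\mathcal O^*)>0$, then some level set $\mathcal T$, with threshold $\theta\le1$, satisfies $\theta|\mathcal T\cap\mathcal O^*|\ge f(\mathcal O^*)/\ell$ and $\theta|\mathcal T|\le f(\mathcal S)$.*

*Proof* Let $f_1\ge f_2\ge\cdots$ be the values of $f$ on $\mathcal O^*$. Since $\sum_{i\le m}1/i\le\ell$, some $i$ has $if_i\ge f(\mathcal O^*)/\ell$. Take $\theta=f_i$. □

## 3 Lower bounds for MinPSMC

**Theorem 3.1** *Under Conjecture 2.3, for every $\varepsilon>0$, MinPPIDS has no polynomial-time $O(L^{1/4-\varepsilon})$-approximation, even on networks of average degree below four.*

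*Proof* Take an $r$-uniform instance of M$k$U with $n$ hyperedges and no isolated vertex. Form its incidence graph and attach $r$ new leaves to every hyperedge node. The network has $2rn$ edges and more than $(r+1)n$ nodes. Every hyperedge node has threshold $r$, so the union of any $k$ hyperedges influences at least $k$ nodes.

Conversely, suppose that a seed set $D$ influences $k$ nodes. An influenced node that is not a hyperedge node has a hyperedge neighbor in $D$, so there are at most $2r|D|$ such nodes. At most $|D|$ hyperedge nodes have a leaf in $D$. Every other influenced node is a hyperedge contained in $D$. By adding at most $(2r+1)|D|$ arbitrary hyperedges, we obtain $k$ hyperedges whose union has size $O(r^2|D|)$. The result follows from Theorem 2.4. □

The fractional solution in the next proof is modeled on that of Chlamtáč and Manurangsi (2018) for densest subgraphs.

**Theorem 3.2** *Fix $0<\varepsilon<5/18$ and $t\ge1$. For all large $N$, there are a unit-weight instance with $n=m=N$ and a budget $s$ such that a level-$t$ solution exists, while every feasible collection has at least $N^{5/18-\varepsilon}s$ sets.*

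*Proof* Let $\eta=\varepsilon/5$. Put each element in each set independently with probability $N^{-4/9}$, and let
$$r_e=r=\lceil1/\eta\rceil,\qquad k=\lceil N^{4/9-2\eta}\rceil,\qquad s=N^{1/6+2\eta}.$$
Let $j=\lfloor N^{4/9-3\eta}\rfloor$. The probability that some $j$ sets fully cover $k$ elements is at most
$$N^{j+k}(jN^{-4/9})^{rk}\le N^{2k-3k}.$$
So, with high probability, the optimum exceeds $N^{4/9-3\eta}=N^{5/18-\varepsilon}s$.

We now work in the bipartite incidence graph. For a vertex set $H$ with $n_H$ elements, $m_H$ sets and $l_H$ induced edges, define
$$\gamma(H)=n_H+m_H-\tfrac49l_H,\qquad \psi(H)=\tfrac5{18}l_H-(\tfrac59+\eta)n_H-(\tfrac56-\eta)m_H .$$
Let $C=\lceil10(t+1)/\eta\rceil+1$. A *pattern* is a bipartite graph $P$ on at most $C$ vertices, a subset $I$ of which is identified with fixed vertices of the incidence graph. A *copy* is an injective side-preserving map that fixes $I$ and preserves every edge with an end outside $I$. Put
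$$g(P)=\max_{I\subseteq J\subseteq P}\big(\gamma(P)-\gamma(J)\big)\ge0.$$

**Claim 1** With high probability:

(a) every vertex has degree at least $N^{5/9}/2$;

(b) $\gamma(H)\ge0$ whenever $|H|\le C$;

(c) every pattern $P$ has at most $N^{g(P)+\eta/2}$ copies.

Part (a) follows from the Chernoff bound, and (b) from a first-moment count. For (c), let $Z$ count the copies, and expand $\mathbb E[Z^b]$ by choosing $b$ maps one after another. Let $J\supseteq I$ be the part of $P$ that the next map sends to fixed or previously used vertices. For constant $b$, there are $O(1)$ choices for $J$ and its image. The other vertices can be placed in at most $N^{|P\setminus J|}$ ways, and all edges not inside $J$ are new. Each map therefore contributes a factor $O(N^{g(P)})$, and $\mathbb E[Z^b]=O(N^{bg(P)})$. Markov's inequality with $b>2C/\eta$ and a union bound over the $O(N^C)$ patterns prove (c).

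Fix an instance with all these properties. For $|I|\le t+1$, let
$$\phi(I)=\max\{N^{\psi(H)}:I\subseteq H,\ |H|\le C\}.$$

**Claim 2** If $H$ attains $\phi(I)$, then $|H|\le10|I|/\eta$. Moreover, if $J\subseteq H$ contains $I\cap E$, then
$$\psi(H)-\psi(J)+(\tfrac56-\eta)\big(\gamma(H)-\gamma(J)\big)\le-\tfrac{2\eta}9(l_H-l_J). \tag{3}$$

Deleting an isolated set, or an element of degree at most two in $H$, increases $\psi$. So no such vertex lies in $H\setminus I$, and $l_H-l_J\ge3(n_H-n_J)$. The left side of (3) equals
$$(\tfrac5{18}-2\eta)(n_H-n_J)-(\tfrac5{54}-\tfrac{4\eta}9)(l_H-l_J),$$
which gives (3). Now take $J=I$, and use $\psi(H)\ge\psi(I)$, $\gamma(H)\ge0$ and $\gamma(I)\le|I|$. We get $l_H-l_I\le9|I|/(2\eta)$. Hence $|H|\le|I|+2(l_H-l_I)\le10|I|/\eta$.

**Claim 3** For $|I|\le t$, we have $\sum_S\phi(I+S)=O(N^{1/6+3\eta/2})\,\phi(I)$.

The sets $S\in I$ contribute at most $t\phi(I)$. For every other $S$, choose $H_S$ attaining $\phi(I+S)$. Classify $S$ by the pattern induced on $H_S$, with $I$ fixed and $S$ marked. There are $O(1)$ classes.

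Consider a class with pattern $P$, and let $J$ attain $g=g(P)$. By (c), the class contains at most $N^{\min\{g,1\}+\eta/2}$ sets. The vertices of $H_S$ corresponding to $J$ include $I$, so $N^{\psi(J)}\le\phi(I)$. By (3), every $S$ in the class has $\phi(I+S)\le N^{-(5/6-\eta)g}\phi(I)$. The claim follows because $\min\{g,1\}-(\frac56-\eta)g\le\frac16+\eta$.

Define $z_I=(3t+3)^{-|I|}\phi(I)$. Claim 2 gives $z_\emptyset=1$. The function $\phi$ does not increase when its argument grows. So for disjoint $I,J$ with $|I|+|J|\le t+1$,
$$|z_{I,J}-z_I|\le\Big(\big(1+\tfrac1{3t+3}\big)^{t+1}-1\Big)z_I\le z_I/2.$$
Thus $z_{I,J}=\Theta(\phi(I))$, while $z_{I,J}=0$ if $I$ meets $J$. Since $z_{I,J}-z_{I+v,J}=z_{I,J+v}$, we have $0\le z_{I+v,J}\le z_{I,J}$.

The first inequality of (1) follows from Claim 3. For the second, let $H$ attain $\phi(I)$. By Claim 2, $|H|<C$. So each element $e\notin H\cup J$ has $\phi(I+e)\ge N^{-5/9-\eta}\phi(I)$, and the left side is $\Omega(N^{4/9-\eta})\phi(I)$.

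For the third, assume $e\notin J$ and let $H$ attain $\phi(I+e)$. Each set $S\ni e$ outside $H\cup J$ has
$$\phi(I+S)\ge N^{\psi(H+S)}\ge N^{-5/9+\eta}\phi(I+e).$$
By (a), the left side is $\Omega(N^\eta)\phi(I+e)$. Hence all of (1) holds for large $N$. □

## 4 Primal-dual algorithm

### 4.1 Bargains and dual certificates

This subsection is common to both algorithms. Let $A\ge1$ be the intended ratio, and assume that the optimal value $opt$ is positive. By trying all numbers $2^iw_S$ with $0\le i\le\ell$ and keeping the best outcome, we may assume that we know $\lambda\in[opt,2\,opt]$.

The algorithms work in phases. A phase starts from the input with the already fully covered elements removed, and $k$ now denotes the remaining target. We scale the weights so that $\lambda$ becomes
$$\sigma=k/A.$$
Thus some collection of weight at most $\sigma$ fully covers $k$ elements.

To *buy* a set is to remove it, lower the requirements of its elements by one, and delete the elements whose requirement reaches zero. A phase begins by buying sets of total weight at most $k$, including all sets of weight zero. It then fixes a *subsidy* $p\in[0,1)^{\mathcal S}$ on the remaining sets, with $\sum_Sw_Sp_S\le k$. The two algorithms make these choices differently.

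**Definition 4.1** (*Bargain*) Let $r_e(\mathcal H)=r_e-\deg_{\mathcal H}(e)$. A collection $\mathcal H$ *closes* $e$ if
$$\sum_{S\ni e,\ S\notin\mathcal H}p_S\ge r_e(\mathcal H).$$
Otherwise $e$ is *open*. A *bargain* is a pair $(\mathcal H,X)$ such that $X\ne\emptyset$, $\mathcal H$ closes every element of $X$, and $w(\mathcal H)\le5\min\{|X|,k\}$.

Since $p_S<1$, enlarging $\mathcal H$ keeps closed elements closed.

**Lemma 4.2** *Suppose that a polynomial-time search finds a bargain whenever some collection of weight at most $\sigma$ fully covers at least $k/2$ of the remaining elements. Then MinPSMC can be approximated within $O(A\ell^2)$.*

*Proof* Repeatedly find a bargain $(\mathcal H,X)$, record $\mathcal H$, and delete $X$. The sets of $\mathcal H$ stay in the instance, and the other requirements are unchanged. Stop when at least $k/2$ elements have been deleted in this phase. Until then, the hypothesis applies.

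The recorded sets have weight at most $5(k/2+k)$. Let $x_S=1$ on the bought and recorded sets, and $x_S=p_S$ on the others. This vector has weight $O(k)$ and fractionally meets the original requirements of all deleted elements. By Theorem 2.1, they can be fully covered with weight $O(k\ell)$, which is $O(A\ell\lambda)$ in the original scale. There are at most $\ell$ phases. □

**Definition 4.3** (*Certificate*) A *certificate* for $e$ is a vector $\mu_e\in[0,1]^{\mathcal S}$ such that
$$\mu_e(\mathcal O)\ge1\ \text{ for every $\mathcal O$ that fully covers }e, \tag{4}$$
$$\sum_Sp_S\,\mu_e(S)\le1. \tag{5}$$

Our certificates are knapsack-cover inequalities (Carr et al. 2000). If $e$ is open for $\mathcal H$, then $r_e(\mathcal H)\ge1$. Put $\mu_e(S)=1/r_e(\mathcal H)$ on the sets $S\notin\mathcal H$ containing $e$, and zero elsewhere. A full cover of $e$ uses at least $r_e(\mathcal H)$ such sets, which gives (4). Openness gives (5).

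**Algorithm 1** $\mathrm{Test}(U)$, for $U\subseteq E$ with $|U|\le2k$

Repeat the following while $U\neq\emptyset$.

1. Set $\mathcal H=\emptyset$.
2. While some $S\notin\mathcal H$ has $\sum_{e\in S\cap U\text{ open}}1/r_e(\mathcal H)>\ell w_S$, add it to $\mathcal H$.
3. Let $X$ be the set of closed elements of $U$. If $|X|\ge|U|/2$, return $(\mathcal H,X)$.
4. Give every $e\in U\setminus X$ the certificate defined by $\mathcal H$, and replace $U$ by $X$.

**Lemma 4.4** *Algorithm 1 either returns a bargain of weight at most $2\min\{|X|,k\}$, or gives certificates to all elements of $U$ such that*
$$\sum_{e\in U}\mu_e(S)\le\Lambda w_S\qquad\text{for every }S. \tag{6}$$
*In the second case, a collection of weight at most $\sigma$ fully covers at most $\Lambda\sigma$ elements of $U$.*

*Proof* In one round, an element contributes at most $1+\frac12+\dots+\frac1{r_e}\le\ell$ in total to the sums of the sets added in step 2. Hence $w(\mathcal H)\le|U|$, which proves the bound on the bargain.

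If no bargain is returned, there are at most $\ell$ rounds. By the stopping rule of step 2, each adds at most $\ell w_S$ to the left side of (6). The last statement follows by summing (6) over the collection and using (4). □

Every search below stops as soon as a call of Test returns a bargain. In analyzing a search, we may therefore assume that all its calls return certificates.

**Lemma 4.5** *For any $u:E\to[0,1]$, at most $n$ calls of Test give certificates to all elements such that*
$$\mu_e(S)\le\Lambda w_S\qquad\text{and}\qquad\sum_eu(e)\mu_e(S)\le\Lambda w_S\big(1+u(E)/k\big). \tag{7}$$

*Proof* Sort the elements by decreasing $u$, cut them into consecutive blocks of size $k$, and test each block. The largest value of $u$ in a block other than the first is at most the average in the preceding block. So the block maxima sum to at most $1+u(E)/k$, and (6) gives the result. □

With these certificates, we define
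$$u_S(e)=\frac{u(e)\mu_e(S)}{\Lambda w_S},\qquad f_u(S)=\frac1{2\Lambda w_S}\sum_eu(e)\mu_e(S). \tag{8}$$
We call $u_S$ the *restriction* of $u$ to $S$. By (7), it takes values in $[0,1]$. So does $f_u$ whenever $u(E)\le k$.

**Lemma 4.6** *Every restriction has $u_S(E)\le1+u(E)/k$. If $\mathcal O$ has weight at most $\sigma$ and fully covers $K\neq\emptyset$, then $u_S(K)\ge u(K)/(\Lambda\sigma)$ for some $S\in\mathcal O$.*

*Proof* The first bound is (7). By (4), $\sum_{S\in\mathcal O}w_Su_S(K)\ge u(K)/\Lambda$, which gives the second. □

### 4.2 The algorithm

Let $A=\lceil L^{1/4+\varepsilon}\rceil$. At the start of a phase, buy every set with $w_S\le k|S|/L$. Give each other set the subsidy
$$p_S=\frac{k|S|}{w_SL}. \tag{9}$$
The bought sets and the subsidy each have weight at most $k$. Here $|S|$ is measured at the start of the phase, and it can only decrease afterwards.

**Algorithm 2** Search for a bargain, arbitrary weights

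1. If some element can be fully covered with weight at most $1$, return this bargain.
2. Let $\mathcal U$ consist of the indicator functions of single elements.
3. Repeat $4\lceil3/\varepsilon\rceil$ times. For each $u\in\mathcal U$, compute the certificates of Lemma 4.5, and proceed as follows.
   - If $u(E)>k$, replace $u$ by all its restrictions.
   - If $u(E)\le k$, replace $u$ by its *growth* $u^+(e)=\min\{1,\sum_{S\ni e}f_u(S)\}$.

The search has constant depth and branching at most $m$, so it takes polynomial time.

### 4.3 Performance analysis

**Theorem 4.7** *For every fixed $\varepsilon>0$, MinPSMC with arbitrary weights and requirements has a deterministic polynomial-time $O(L^{1/4+\varepsilon})$-approximation.*

*Proof* Suppose that $\mathcal O$ has weight at most $\sigma$ and fully covers a set $K$ with $|K|\ge k/2$, but Algorithm 2 finds no bargain. Step 1 shows that $\sigma>1$. So $k>A$, and $\sigma=k^\xi$ for some $\xi\in(0,1)$.

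Apply Lemma 2.6 with $c=1$. No set of $\mathcal O\setminus\mathcal O^*$ meets $K^*$, so $\mathcal O^*$ fully covers $K^*$. Define
$$R(u)=\frac{u(K^*)}{u(E)^\xi}.$$
Always $R(u)\le u(E)^{1-\xi}\le L$. The indicator of an element of $K^*$ has $R=1$.

**Claim 1** If $u(E)>k$, then some restriction has $R(u_S)\ge R(u)/(2\Lambda)$.

By Lemma 4.6, some $S$ has $u_S(K^*)\ge u(K^*)/(\Lambda\sigma)$ and $u_S(E)\le2u(E)/k$. The claim follows from $\sigma=k^\xi$.

**Claim 2** If $u(E)\le k$, then $R(u^+)\ge L^\varepsilon R(u)/(8\Lambda)$.

By (9) and (5),
$$u^+(E)\le\sum_S|S|f_u(S)\le\frac Lk\sum_Sp_Sw_Sf_u(S)\le\frac Lk\,u(E).$$
By (2) and (4),
$$u^+(K^*)\ge\frac A4\sum_{S\in\mathcal O^*}w_Sf_u(S)\ge\frac A{8\Lambda}\,u(K^*).$$
Write $k=L^x$ and $A=L^\alpha$, where $1/4\le\alpha<x\le1$. Then $\xi=1-\alpha/x$, and
$$\log_L\big((L/k)^\xi\big)=(1-x)(1-\alpha/x)\le(1-\sqrt\alpha)^2\le\tfrac14 .$$
Since $A\ge L^{1/4+\varepsilon}$, the claim follows.

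Follow the branch of the search given by the two claims. Four consecutive restrictions would require $u(E)>k(k/2)^3>L$, which is impossible. So every four steps include a growth, and together they multiply $R$ by at least $L^\varepsilon/(8\Lambda)^4\ge L^{\varepsilon/2}$. At the end $R\ge L^{3/2}$, a contradiction.

Lemma 4.2 now gives ratio $O(L^{1/4+\varepsilon}\ell^2)$. Running the algorithm with $\varepsilon/2$ absorbs the factor $\ell^2$. □

## 5 Improvement for unit weights

The ratio of Theorem 4.7 is weak on dense instances. For unit weights, we now obtain a ratio that depends only on $N$. Assume $\varepsilon<1$, and put
$$a=\tfrac5{18},\qquad \delta=\varepsilon/4,\qquad A=\lceil N^{a+3\delta}\rceil.$$
After scaling, all sets have the same weight $w$. If $wN\le k$, the phase buys all of them. Otherwise we use the subsidy $p_S=k/(wN)$, and (5) becomes
$$\mu_e(\mathcal S)\le wN/k. \tag{10}$$

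### 5.1 Searching through lists of sets

A *list* is a sub-collection of $\mathcal S$. The following two operations produce lists. They are used only on instances in which every set has at most $k$ elements.

The operation $\mathrm{Spread}(u)$ outputs all level sets of $f_u$ if $u(E)\le k$, and nothing otherwise.

The operation $\mathrm{Filter}(\mathcal T)$ proceeds as follows.

1. Let $Z=\sum_{S\in\mathcal T}|S|/k$ and $X=\{e:\deg_{\mathcal T}(e)>Z\}$. Then $|X|\le k$. Call $\mathrm{Test}(X)$.
2. Start with a sequence of empty bins, and process the sets $S\in\mathcal T$ in turn. Put $Y=S\setminus X$. While $Y\ne\emptyset$, take the first bin that has at most $k$ elements and contains at most half of $Y$. Move from $Y$ into this bin every element $e$ that it does not yet contain, and assign the pair $(S,e)$ to the bin.
3. Test every nonempty bin. Let $\mu^S_e$ be the certificate of $e$ in the bin of $(S,e)$.
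4. For every $S'\in\mathcal S$, output all level sets of the function that vanishes outside $\mathcal T$ and is given on $\mathcal T$ by
$$f^{S'}(S)=\frac1{\ell\Lambda w}\sum_{e\in S\setminus X}\mu^S_e(S').$$

Every bin ends with at most $2k$ elements, so it can be tested. Each pass at least halves $Y$, so each $S$ uses at most $\ell$ bins. By (6), $f^{S'}$ takes values in $[0,1]$.

**Algorithm 3** $\mathrm{ListSearch}$

1. Put $c_0=\max\{1,1/w\}/(2\Lambda)$. Let $\mathcal L$ consist of $\mathcal S$ and the outputs of $\mathrm{Spread}(\mathbf 1_S)$ for all $S\in\mathcal S$.
2. Repeat $\lceil4/\delta\rceil$ times: replace each $\mathcal T\in\mathcal L$ by the outputs of $\mathrm{Filter}(\mathcal T)$ and of $\mathrm{Spread}(\min\{1,\deg_{\mathcal T}/c_0\})$.

Each list has at most $m^2+m$ successors, so the running time is polynomial.

For the rest of this subsection, we assume the following.

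- ListSearch finds no bargain.
- Every set has at most $\pi k$ elements, where $1/N\le\pi\le1$.
- A collection $\mathcal O$ of weight at most $\sigma$ fully covers $K\neq\emptyset$, and $\max\{1,w\}\le\sigma=N^y\le N$.

Given $c>0$, take $\mathcal O^*$ and $K^*$ from Lemma 2.6, and define
$$h(\mathcal T)=\frac{|\mathcal T\cap\mathcal O^*|}c,\qquad g(\mathcal T)=\frac{|\mathcal T|}c,\qquad q=\frac{cw|K|}{\sigma^2},$$
$$\varphi(\mathcal T)=\sum_{e\in K^*}\min\{1,\deg_{\mathcal T\cap\mathcal O^*}(e)/c\}.$$
Then $h\le g$, and (2) gives
$$\varphi(\mathcal T)\ge q\sigma h(\mathcal T)/2. \tag{11}$$

**Lemma 5.1** *If $\varphi(\mathcal T)\ge2\Lambda\sigma$, then some output $\mathcal T'$ of $\mathrm{Filter}(\mathcal T)$ and some $\theta\in(0,1]$ satisfy*
$$\theta h(\mathcal T')\gtrsim\varphi(\mathcal T)/\sigma,\qquad \theta g(\mathcal T')\le4\pi g(\mathcal T).$$

*Proof* We first count the bins. If any bin is used, then $Z\ge1$. At most $Zk$ placements are made, so fewer than $Z$ bins have more than $k$ elements. An element outside $X$ lies in at most $Z$ bins, so fewer than $2Z$ bins contain more than half of the current $Y$. Hence at most $3Z+1\le4Z$ bins are used. Within a bin, each element belongs to exactly one assigned pair. By (6), every $S'$ therefore satisfies
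$$f^{S'}(\mathcal S)\le4Z\le4\pi|\mathcal T|.$$

By Lemma 4.4, $|X\cap K|\le\Lambda\sigma$. So the number of pairs $(S,e)$ with $S\in\mathcal T\cap\mathcal O^*$ and $e\in(S\cap K^*)\setminus X$ is at least
$$c\big(\varphi(\mathcal T)-\Lambda\sigma\big)\ge c\,\varphi(\mathcal T)/2.$$
Each such pair has $\mu^S_e(\mathcal O)\ge1$, and $|\mathcal O|\le\sigma/w$. Thus some $S'\in\mathcal O$ has
$$f^{S'}(\mathcal O^*)\ge\frac{c\,\varphi(\mathcal T)}{2\ell\Lambda\sigma}.$$
Apply Lemma 2.7 to $f^{S'}$ and divide by $c$. □

Define $\xi\in[0,y]$ by $N^\xi=\sigma/\max\{1,w\}$.

**Lemma 5.2** *Let $c=c_0$. Then $\mathcal O^*\ne\emptyset$. If $u(E)\le k$ and $u(K^*)>0$, then some output $\mathcal T'$ of $\mathrm{Spread}(u)$ and some $\theta\in(0,1]$ satisfy*
$$\theta h(\mathcal T')\gtrsim N^\xi u(K^*)/\sigma,\qquad\theta g(\mathcal T')\le Nu(E)/k.$$

*Proof* Every certificate from Lemma 4.5 has entries at most $\min\{1,\Lambda w\}\le1/(2c_0)$. An element $e\in K^*$ lies in fewer than $c_0$ sets of $\mathcal O\setminus\mathcal O^*$. So (4) gives $\mu_e(\mathcal O^*)\ge1/2$, and in particular $\mathcal O^*\neq\emptyset$. Together with (8) and (10), this gives
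$$f_u(\mathcal O^*)\ge\frac{u(K^*)}{4\Lambda w},\qquad f_u(\mathcal S)\le\frac{Nu(E)}{2\Lambda k}.$$
Apply Lemma 2.7 and divide by $c_0$, using $2\Lambda wc_0=\sigma/N^\xi$ and $2\Lambda c_0\ge1$. □

These lemmas yield two bounds on $|K|$. The first uses both operations.

**Lemma 5.3** $|K|<N^\delta\sigma(N\pi)^y$.

*Proof* Suppose otherwise, and take $c=c_0$. Since $N\pi\ge1$ and $\xi\le y$,
$$q=\frac{|K|}{2\Lambda\sigma N^\xi}\ge\frac{N^\delta\pi^\xi}{2\Lambda}. \tag{12}$$
For a nonempty list, put $R=h/g^\xi$. Always $R\le g^{1-\xi}\le2\Lambda N$. We show that a list $\mathcal T$ with $R(\mathcal T)\ge1$ has a successor $\mathcal T'$ with $R(\mathcal T')\ge N^{\delta/2}R(\mathcal T)$. Write $h,g$ and $h',g'$ for their values.

If $\pi g>1$, then (12) gives $qh\ge qg^\xi\ge N^\delta/(2\Lambda)$. By (11), Lemma 5.1 applies, and it gives $\theta h'\gtrsim qh$ and $\theta g'\le4\pi g$.

If $\pi g\le1$, then $u=\min\{1,\deg_{\mathcal T}/c_0\}$ satisfies
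$$u(E)\le\pi gk\le k,\qquad u(K^*)\ge q\sigma h/2. \tag{13}$$
Lemma 5.2 gives $\theta h'\gtrsim N^\xi qh$ and $\theta g'\le N\pi g$.

In both cases,
$$R(\mathcal T')\gtrsim\theta^{\xi-1}\frac q{\pi^\xi}R(\mathcal T)\gtrsim N^\delta R(\mathcal T),$$
which proves the assertion.

To start, take any $S\in\mathcal O^*$. Applying (11) to $\{S\}$ gives $|S\cap K^*|\ge q\sigma/2$. So $u=\mathbf 1_S$ satisfies (13) with $h=g=1$, and the same calculation gives an output of $\mathrm{Spread}(\mathbf 1_S)$ with $R\ge1$. After $\lceil4/\delta\rceil$ steps we reach $R\ge N^2$, a contradiction. □

The second bound uses only Filter. It gains from large requirements.

**Lemma 5.4** *Suppose that all requirements are at least an integer $r\geq 1$. Put $s=\sigma/(rw)$ and $q=rw|K|/(2\sigma^2)$. Let $1\le t\le5$. If $sq^i\ge N^\delta$ for $i=1,\dots,t$, then $sq^t\lesssim N\pi^t$.*

*Proof* Take $c=r/2$, which agrees with the stated $q$. Every element of $K^*$ lies in more than $c$ sets of $\mathcal O^*$. Hence
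$$\varphi(\mathcal S)=|K^*|\ge|K|/2=\sigma sq,\qquad g(\mathcal S)\le2N.$$
Starting from $\mathcal S$, apply Lemma 5.1 $t$ times. By induction and (11), the $i$th list satisfies
$$h(\mathcal T_i)\gtrsim sq^i,\qquad \frac{g(\mathcal T_i)}{h(\mathcal T_i)}\lesssim\frac{N\pi^i}{sq^i}.$$
Each application is allowed, because before the $i$th one we have $\varphi\gtrsim\sigma sq^i\ge\sigma N^\delta$. The lemma follows from $h(\mathcal T_t)\le g(\mathcal T_t)$. □

### 5.2 The algorithm

At the start of a phase, repeatedly buy any set $S$ with $\sum_{e\in S}1/r_e>\ell wN/k$, where the $r_e$ are the current requirements. Each element contributes at most $\ell$ to these sums in total, so the weight bought is at most $k$.

Then divide the elements into at most $\ell$ classes $E_r=\{e:r\le r_e<2r\}$, where $r$ is a power of two. With $\rho=rw$, every remaining set satisfies
$$|S\cap E_r|\le2\rho\ell N/k. \tag{14}$$

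**Algorithm 4** Search for a bargain, unit weights

For each nonempty class $E_r$, restrict the instance to $E_r$ and do the following. A call of ListSearch is skipped if its instance has a set with more than $k$ elements.

1. If $\rho\le1$, return any element $e$ together with $r_e$ sets containing it.
2. For every set $S_0$, compute all restrictions of $\mathbf 1_{S_0}$, and all restrictions of these.
3. Run ListSearch.
4. For every set $S_0$, make a temporary copy of the instance restricted to the elements of $S_0$.
   - In the copy, repeatedly buy any set with more than $2\rho|S_0|/k$ elements.
   - Run ListSearch on the copy repeatedly, each time recording the bargain and deleting its elements. Stop when no bargain is found or at least $k$ elements have been deleted from the copy.
   - Let $X$ be the set of all elements deleted from the copy. If $|X|\ge k$, return $X$ with the sets bought and recorded in the copy. Otherwise discard the copy and call $\mathrm{Test}(X)$.

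The running time is polynomial. The pair returned in step 1 has weight below $2$. In step 4, the total requirement of the copy is at most $2r|S_0|$, so at most $k/w$ sets are bought. By Lemma 4.4, the recorded bargains have weight at most $4k$. The pair returned there has weight at most $5k$, so it is also a bargain.

### 5.3 Performance analysis

**Theorem 5.5** *For every fixed $\varepsilon>0$, MinPSMC with unit weights and arbitrary requirements has a deterministic polynomial-time $O(N^{5/18+\varepsilon})$-approximation.*

*Proof* Since $A\ell^2=O(N^{a+\varepsilon})$, it suffices to verify the hypothesis of Lemma 4.2. Suppose that $\mathcal O$ has weight at most $\sigma$ and fully covers at least $k/2$ remaining elements, but Algorithm 4 finds no bargain. Some class $E_r$ contains a set $K$ of at least $k/(2\ell)$ of these elements. We work within this class.

By step 1, $\rho>1$. Since $\mathcal O$ has at least $r$ sets, $w\le\rho\le\sigma$. Write
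$$\sigma=N^y,\qquad\rho=N^\omega,\qquad 0<\omega\le y\le1.$$
Let $\Delta$ be the largest set size. From $k=A\sigma$ and (14),
$$k\ge N^{a+y+3\delta},\qquad|K|\ge N^{a+y+2\delta},\qquad\Delta\le N^{1+\omega-a-y}. \tag{15}$$
Since $|\mathcal O|\le\sigma/w$, some $S_0\in\mathcal O$ has
$$|S_0\cap K|\ge\rho|K|/\sigma\ge N^{a+\omega+2\delta}. \tag{16}$$

**Claim** We have $y<4/9$ and $a+\omega<2y$. Moreover, if $y\le a+\omega$, then $y<1/6$.

Let $i\in\{0,1,2\}$. By Lemma 4.6, step 2 reaches a function $u$, after $i$ restrictions of $\mathbf 1_{S_0}$, with
$$N^{a+\omega-iy+2\delta}/\Lambda^i\le u(K)\le u(E)\le2+\Delta/k^i.$$
If $iy\le a+\omega$, the term $2$ is negligible, and (15) gives $a+\omega-iy<1+\omega-(i+1)(a+y)$. That is,
$$y<1-(i+2)a.$$
For $i=0,1,2$, the right side is $4/9$, $1/6$ and $-1/9$ respectively. As $y>0$, the claim follows.

We derive a contradiction in three cases. In the first two, $y>a+\omega$, and we use step 3 with $\pi=N^{4/9+\omega-2y}$. By (15), $\Delta\le\pi k$. Since $a+\omega<y<4/9$, we also have $1/N\le\pi\le1$.

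*Case 1: $y>a+\omega$ and $\omega\le1/24$.* Lemma 5.3 and (15) give
$$a<y\big(\tfrac{13}9+\omega-2y\big)\le y\big(\tfrac{107}{72}-2y\big)\le\tfrac18\big(\tfrac{107}{72}\big)^2<0.2761.$$
This is false, since $a>0.2777$.

*Case 2: $y>a+\omega$ and $\omega>1/24$.* Put $z=y-\omega$, so that $a<z<29/72$. Choose $t=5$ if $z\le25/72$, and $t=3$ otherwise. Then
$$\frac{t+8}{8(t+1)}\le z\le\frac{ta}{t-1}, \tag{17}$$
because this interval is $[\frac{13}{48},\frac{25}{72}]$ for $t=5$ and $[\frac{11}{32},\frac5{12}]$ for $t=3$.

In Lemma 5.4, we have $s=N^z$ and $q\ge N^{a-z+\delta}$. The right inequality of (17) gives $z+i(a-z)\ge0$ for all $i\le t$, so the lemma applies. As $\pi/q\le N^{1/6-y-\delta}$, it yields
$$t\big(y-\tfrac16\big)<1-z.$$
But $y-\frac16>z-\frac18$, and the left inequality of (17) says that $t(z-\frac18)\ge1-z$. This is a contradiction.

*Case 3: $y\le a+\omega$.* By the claim, $y<1/6$ and $\omega<2y-a$. Consider step 4 for the set $S_0$ of (16). It ends with an unsuccessful call of $\mathrm{Test}(X)$, so $|X\cap K|\le\Lambda\sigma\le\Lambda N^{a+\omega}$. Hence $K'=(S_0\cap K)\setminus X$ has size at least $N^{a+\omega+\delta}$. In the final copy, $K'$ is fully covered by the sets of $\mathcal O$ that were not bought.

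Every set of the copy has at most $2\rho\Delta/k\le\pi k$ elements, where now
$$\pi=N^{1/6+2\omega-3y}.$$
The exponent lies between $-1/3$ and $y-7/18<0$, so $1/N\le\pi\le1$. Thus ListSearch was run on the final copy and found no bargain. Lemma 5.3, applied to $K'$, gives
$$a+\omega<y\big(\tfrac{13}6+2\omega-3y\big).$$
However,
$$a+\omega-y\big(\tfrac{13}6+2\omega-3y\big)=3\big(\tfrac16-y\big)\big(\tfrac59-y\big)+\omega(1-2y)>0.$$
This last contradiction proves the theorem. □

**Remark 5.6** The final inequality becomes tight at $y=1/6$ and $\omega=0$, where about $N^{1/6}$ sets are to cover about $N^{4/9}$ elements. These are the parameters of the instance in Theorem 3.2.

## 6 Conclusion and discussion

We have given two algorithms for MinPSMC with arbitrary requirements. For arbitrary weights, the exponent in terms of the total set size is $1/4$, which is optimal under the Hypergraph Dense versus Random conjecture. For unit weights, the exponent in terms of $\max\{n,m\}$ is at most $5/18$, and the integrality gap at every constant Sherali–Adams level matches it.

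Three questions remain. First, our analysis of the exponent $5/18$ uses equal weights, and we do not know whether it extends to arbitrary weights. Second, Theorem 3.2 limits a family of relaxations and is not a hardness result. A proof of hardness beyond $N^{1/4}$ from a standard assumption would separate partial seeding from M$k$U. Third, the gap instance does not have majority thresholds. For MinPPIDS on arbitrary networks, our results place the exponent between $1/4$ (conditionally) and $5/18$.
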